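# A Dichotomy for Optimal and Maximally Permissive Supervisors of Stochastic Discrete Event Systems with LTL Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic supervisors, possibly with memory, that maximize the probability of a linear temporal logic (LTL) specification on a finite stochastic discrete event system and, subject to that, leave as many states reachable as possible. Oura, Ushio, and Sakakibara obtained, for a safety approximation of the specification, the best probability of a directed controller together with maximal permissiveness inside the winning region. We treat the specification itself, all control patterns, and arbitrary initial states.

The problem is governed by one property of the event occurrence laws, called nestability. If the laws are nestable, one optimal supervisor reaches every state that any optimal supervisor reaches. It is computable in time polynomial in the size $n$ of the product system, with the laws given as tables. For arbitrary laws, we compute in quasi-polynomial time an exactly optimal supervisor whose reachable set has maximum size up to a factor $O(\log n/\log\log n)$. Under the exponential time hypothesis, no quasi-polynomial algorithm improves this order once any one non-nestable rational law is admitted, even for safety specifications.

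**Index Terms:** Stochastic discrete event systems, linear temporal logic, maximal permissiveness, approximation algorithms.

## I. Introduction

A supervisor controls a discrete event system by disabling events. In the theory of Ramadge and Wonham [2], the admissible supervisors can be merged into a least restrictive one. In a stochastic discrete event system (SDES) [3], [4], enabling one event also changes the probabilities of the others. The union of two optimal control decisions may therefore fail to be optimal.

Oura, Ushio, and Sakakibara [1] considered SDESs whose event probabilities depend arbitrarily on the control pattern. They replaced an LTL formula by a safety condition through bounded synthesis and constructed a supervisor with two properties. For discount factors close to 1, it attains the best probability among *directed* controllers, which enable at most one controllable event at a time [1, Theorem 4]. From a state in the winning region, it has the largest reachable set among winning supervisors [1, Theorem 5]. Outside that region their supervisor is directed. Its permissiveness is not guaranteed there, and its satisfaction probability can be close to 0 when the optimum is close to 1 (Section VIII).

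Other results on permissiveness concern more special or different models. Chattopadhyay and Ray [5] found a most permissive optimal supervisor for a language measure when disabled events become self-loops. For Markov decision processes (MDPs), optimal permissive synthesis under a probability threshold is NP-hard [6], and a safe shield that admits all safe policies need not exist [7]. In [6] and [7], the choice among the allowed actions is nondeterministic and has no given law. Learning methods such as [9] converge to one optimal policy and do not address permissiveness.

We call the map from control patterns to event distributions at a state its *occurrence law*. A law is *nestable* if every mixture of its distributions can be obtained from patterns that form a chain under inclusion. Our contributions are as follows.

1. For nestable laws and any LTL formula, we construct an optimal supervisor with the greatest reachable set. If the formula has a deterministic Büchi automaton, one optimal supervisor includes all the others (Theorem 1). No assumption is needed inside the winning region, so [1, Theorem 5] is a special case.
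2. For arbitrary laws and any LTL formula, we attain the exact optimal probability and approximate the largest reachable set within $O(\log n/\log\log n)$ in quasi-polynomial time (Theorem 2).
3. Each non-nestable rational law, used together with uncontrolled random moves, makes every constant approximation factor NP-hard. Under the exponential time hypothesis, it also makes the order in Theorem 2 optimal for quasi-polynomial time (Theorem 3).

The proofs use several known ideas. Nested offer sets are familiar from the Markov chain choice model in revenue management [10], [11]. Our approximation algorithm adapts the recursive greedy method of Chekuri and Pál [12], and Ghuge and Nagarajan [13] obtained the same ratio for submodular tree orienteering. The lower bound follows the recursive composition of Halperin and Krauthgamer [14], with the depth chosen as in [15]. We derandomize it by reusing seeds along an expander, in the manner of [16]. What is new is the classification of the supervisory problem, in particular that *every* rational law outside the nestable class already causes the full approximation gap.

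Sections II and III set up the problem. Section IV treats nestable laws and Section V arbitrary laws. Section VI proves the lower bound. Section VII considers unknown systems, and Section VIII gives examples.

## II. Preliminaries

*Notations:* The support of a vector $x$ is $\operatorname{supp}x$, and $v\cdot x$ is the inner product. A *mixture* is a convex combination. *Quasi-polynomial time* means time $2^{(\log n)^{O(1)}}$. The exponential time hypothesis (ETH) [17] implies that 3SAT instances of length $\ell$ cannot be decided in deterministic time $2^{O(\sqrt\ell)}$. We use only this consequence.

### A. Labeled Stochastic Discrete Event Systems

As in [1], an SDES is a tuple $D=(S,E,P_T,P_E,s^I,AP,L)$. It has finite sets $S$ of states and $E$ of events, an initial state $s^I$, and a labeling $L:S\to2^{AP}$. The nonempty set $E(s)$ of events available at $s$ is partitioned into controllable events $E_c(s)$ and uncontrollable events $E_{uc}(s)$. The set of control patterns at $s$ is
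$$\Xi(s)=\{\xi\neq\emptyset \mid E_{uc}(s)\subseteq\xi\subseteq E(s)\}.$$
Under $\xi$, an event $e$ is drawn from $p_{s,\xi}=P_E(\cdot\mid s,\xi)$, whose support is exactly $\xi$. The next state is then drawn from $P_T(\cdot\mid s,e)$.

The *occurrence law* at $s$ is the family $(p_{s,\xi})_{\xi\in\Xi(s)}$, considered up to renaming of events. The *trivial law* has a single event, which is uncontrollable.

### B. Linear Temporal Logic and Product Systems

Every LTL formula has a deterministic parity automaton of at most doubly exponential size [18]. We work with the product of the plant and such an automaton, and denote the product again by $D$. It has the same laws as the plant. Its states carry priorities, and its objective $\Phi$ is that the least priority seen infinitely often is even. This objective does not depend on finite prefixes.

For a deterministic Büchi automaton, $\Phi=\mathbf{GF}B$ for some $B\subseteq S$. The bounded objective $\mathbf G\neg Acc$ of [1] has this form on the product used there, because $Acc$ cannot be left. Thus all our upper bounds also apply directly to that product.

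In complexity statements, probabilities are rational, each law is a table, and $n$ is the bit length of the product.

## III. Supervised Stochastic Discrete Event Systems

A *supervisor* $SV$ maps each finite path $\rho=s_0e_0\ldots s_t$ to a pattern in $\Xi(s_t)$. It is *memoryless* if the pattern depends only on $s_t$. Let $FinPath_{SV}$ be the set of finite paths from $s^I$ that have positive probability under $SV$, and let $Re_{SV}$ be the set of their last states. We say that $SV$ *includes* $SV'$ if $SV'(\rho)\subseteq SV(\rho)$ for all $\rho\in FinPath_{SV'}$.

Let $V(s)=\sup_{SV}Pr_{SV}(s\models\Phi)$. A supervisor is *optimal* if it attains $V(s^I)$.

**Definition 1 (Permissive optimal synthesis).** Let
$$OPT(D)=\max\{|Re_{SV}| : SV\text{ is optimal}\}.$$
An algorithm has *ratio* $r$ if it outputs a finite-state optimal supervisor with $|Re_{SV}|\ge OPT(D)/r$.

The satisfaction probability is thus always exact, and only permissiveness is approximated.

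The product is an MDP whose actions are the patterns. In a finite MDP with a parity objective, the values and a deterministic memoryless policy that is optimal from every state are computable in polynomial time [19]. This policy is optimal among all randomized history-dependent policies, so observing events does not raise the value. We fix such a policy $\sigma$.

Put $q_s(e)=\sum_{s'}P_T(s'\mid s,e)V(s')$. Conditioning on the first step gives
$$V(s)=\max_{\xi\in\Xi(s)}q_s\cdot p_{s,\xi}.\tag{1}$$
A pattern that attains this maximum is *conserving* at $s$. In particular, $\sigma(s)$ is conserving.

**Lemma 1.**

1. An optimal supervisor chooses a conserving pattern after every path in $FinPath_{SV}$.
2. A supervisor that chooses a conserving pattern after every path in $FinPath_{SV}$, and agrees with $\sigma$ from some fixed time $t$ on, is optimal.

*Proof.* Suppose a nonconserving pattern is chosen after a path $\rho$ of positive probability that ends in $s$. The conditional satisfaction probability is then below $V(s)$. Switching to $\sigma$ after $\rho$ strictly improves the supervisor, which proves 1).

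In 2), $V(s_0),V(s_1),\ldots$ is a martingale. Hence the satisfaction probability is $\mathbb E[V(s_t)]=V(s^I)$. ∎

## IV. Construction of Permissive Supervisors for Nestable Laws

### A. Nestable Laws

**Definition 2 (Nestability).** A *chain mixture* of a law $(p_\xi)$ is a mixture of distributions $p_\xi$ whose patterns are totally ordered by inclusion. The law is *nestable* if every mixture of its distributions is a chain mixture.

For a real vector $v$ indexed by events, a *$v$-maximizer* is a pattern that maximizes $v\cdot p_\xi$.

**Lemma 2.** The following conditions are equivalent.

1. The law is nestable.
2. For any two patterns, $(p_\xi+p_{\xi'})/2$ is a chain mixture.
3. For every $v$, the union of all $v$-maximizers is a $v$-maximizer.

*Proof.* 1) ⇒ 2) is immediate.

2) ⇒ 3). Write the midpoint for two maximizers $\xi,\xi'$ as a chain mixture with positive weights. Every pattern in it is a maximizer. The largest one equals the support $\xi\cup\xi'$ of the midpoint. So the maximizers are closed under union.

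3) ⇒ 1). Let $P$ be the convex hull of the $p_\xi$. Every nonempty face $F$ of $P$ is the set on which some linear function is maximal. By 3), there is a greatest pattern $\xi_F$ with $p_{\xi_F}\in F$. All points in the relative interior of $F$ have support $\xi_F$.

We show that each $x\in P$ is a chain mixture by induction on the size of the pattern $\xi=\operatorname{supp}x$. Assume $x\ne p_\xi$, and let $y$ be the last point of $P$ on the ray from $p_\xi$ through $x$. Then $\operatorname{supp}y\subseteq\xi$.

Let $F$ be the face that has $y$ in its relative interior. If $\operatorname{supp}y=\xi$, then $p_\xi\in F$, and the ray continues in $F$ beyond $y$. This is impossible. Hence $y$ has smaller support and, by induction, is a chain mixture of subsets of $\xi$. Since $x$ lies between $p_\xi$ and $y$, it is a chain mixture too. ∎

**Remark 1.** Condition 2) can be tested in time polynomial in the table. In a chain mixture $x$, the largest pattern must be $\xi=\operatorname{supp}x$, and its weight must be $\min_{e\in\xi}x(e)/p_\xi(e)$. Subtract this term and repeat, rejecting if a nonempty support is not a pattern.

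**Example 1.** Every law without uncontrollable events is nestable, because $\arg\max_e v(e)$ is its greatest $v$-maximizer.

The *substitution laws* of [10] are also nestable. Here an event is drawn from a positive distribution $\nu$. As long as the current event $e$ is disabled, it is redrawn from a distribution $R(e,\cdot)$. We assume that an uncontrollable event is reachable under $R$ from every event.

Let $h$ be the optimal stopping value, so that $h=v$ on uncontrollable events and $h=\max(v,Rh)$ on controllable ones. Then
$$v\cdot p_\xi\le h\cdot p_\xi\le h\cdot\nu,$$
with equality throughout for $\xi=\{e\mid h(e)=v(e)\}$. Equality in the first inequality forces $\xi$ to be a subset of this pattern, so condition 3) holds. The choice $R(e,\cdot)=\nu$ gives the proportional law of [3].

**Example 2.** Suppose there are controllable events $a,b$ and a set $U$ of at least two uncontrollable events. For almost every law, the distributions of the four patterns between $U$ and $U\cup\{a,b\}$ are affinely independent. The midpoint of $p_{U\cup\{a\}}$ and $p_{U\cup\{b\}}$ then has no other representation as a mixture, so the law is not nestable.

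### B. The Supervisor

Let $S_c$ be the set of states reachable from $s^I$ by means of conserving patterns. Define
$$SV^*(s)=\bigcup\{\xi\in\Xi(s)\mid \xi\text{ is conserving at }s\}.$$

**Theorem 1.** Suppose that the law at every $s\in S_c$ with $0<V(s)<1$ is nestable.

1. The supervisor that follows $SV^*$ for $|S|$ steps and $\sigma$ afterwards is optimal. Its reachable set is $S_c$, which contains the reachable set of every optimal supervisor.
2. If $\Phi=\mathbf{GF}B$, then the memoryless supervisor $SV^*$ is optimal and includes every optimal supervisor.

Both supervisors are computable in time polynomial in $n$.

*Proof.* We first show that $SV^*(s)$ is conserving for $s\in S_c$. If $V(s)=0$, every pattern is conserving. If $V(s)=1$, a pattern is conserving exactly when all its successor states have value 1, and this property is preserved by unions. In the remaining case, apply Lemma 2 with $v=q_s$.

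By Lemma 1, $SV^*$ includes every optimal supervisor, and the supervisor in 1) is optimal. Each state of $S_c$ is reached under $SV^*$ by a path with fewer than $|S|$ steps. This proves 1).

For 2), consider the Markov chain induced by $SV^*$ on $S_c$. The function $V$ is harmonic for this chain, so it is constant on each recurrent class $R$. Suppose this constant is positive. Since $\sigma(s)\subseteq SV^*(s)$, the policy $\sigma$ never leaves $R$ when started there. It satisfies $\mathbf{GF}B$ with positive probability, so $R\cap B\ne\emptyset$.

Consequently, almost every path that enters such a class under $SV^*$ satisfies $\mathbf{GF}B$. It follows that
$$V(s^I)=\mathbb E_{SV^*}\big[\lim_t V(s_t)\big]\le Pr_{SV^*}(s^I\models\mathbf{GF}B).$$
Finally, once $V$ is known, the conserving patterns are read off from (1). ∎

If $V(s^I)=1$, then $V=1$ on $S_c$, and Theorem 1 holds for arbitrary laws. The next proposition shows that the restriction on the specification in 2) is necessary. In nonstochastic games, the analogous role is played by safety conditions [8].

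**Proposition 1.** If an LTL formula $\varphi$ has no deterministic Büchi automaton, there is a plant with nestable laws in which no optimal supervisor includes all optimal supervisors.

*Proof.* By Landweber's theorem [20], a deterministic parity automaton for such a formula has a reachable accepting loop whose state set is contained in that of a rejecting loop. Let a word $\alpha$ lead to a state of the first loop. Let nonempty words $\beta$ and $\gamma$ traverse the accepting and the rejecting loop from that state.

Build a plant that spells $\alpha$ and then enters a hub with two cycles, spelling $\beta$ and $\beta\gamma$. Two controllable events select the cycles, with equal probabilities when both are enabled. All other laws are trivial. A path satisfies $\varphi$ exactly when it uses the second cycle finitely often.

For each $j$, it is optimal to allow both cycles at the first $j$ visits and only the first cycle afterwards. A supervisor that includes all these supervisors always allows both cycles. Its satisfaction probability is 0, whereas the optimum is 1. ∎

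## V. Synthesis of Supervisors for Arbitrary Laws

Without nestability, a supervisor must choose between conserving patterns, and it may choose differently after different paths. We represent these choices by binary trees.

### A. Plans

For a conserving pattern $\xi$ at $s$, list the pairs $(e,s')$ with $e\in\xi$ and $P_T(s'\mid s,e)>0$ as $(e_1,s_1),\ldots,(e_r,s_r)$. The *symbols* are the states and the triples $(s,\xi,i)$ with $1\le i\le r+1$. The *rules* are
$$s\to(s,\xi,1),\qquad (s,\xi,i)\to s_i\ \ (s,\xi,i+1)\quad(i\le r).$$
The number $N$ of symbols is polynomial in $n$.

**Definition 3 (Plan).** A *plan* is a finite ordered tree labeled by symbols in which each internal node and its children form a rule. Any symbol may label a leaf. We write $st(T)$ for the set of states that occur as labels of $T$.

**Lemma 3.**

1. From a plan $T$ with root $s^I$, one can construct, in time polynomial in $n$ and $|T|$, a finite-state optimal supervisor with $Re_{SV}\supseteq st(T)$.
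2. For every optimal $SV$, there is a plan $T$ with root $s^I$ such that $st(T)\supseteq Re_{SV}$ and $T$ has at most $t_0=(2|S|+1)(N+1)$ internal nodes.

*Proof.* The nodes labeled by states represent distinct finite paths from $s^I$. After the path of such a node, apply the pattern of its rule if the node is internal. In every other situation, apply $\sigma$. This supervisor reaches all of $st(T)$ and is optimal by Lemma 1. This proves 1).

For 2), Lemma 1 shows that a sufficiently deep unfolding of $SV$ is a plan containing $Re_{SV}$. Among the plans with root $s^I$ that contain $Re_{SV}$, take one with the fewest nodes. Mark the root and one node for each state of $Re_{SV}$. Close the marked set under lowest common ancestors. At most $2|S|+1$ nodes are marked.

By minimality, a node without a marked proper descendant is a leaf. So every unmarked internal node lies on the segment between a marked node and its nearest marked proper ancestor. No symbol occurs twice in the interior of such a segment. Otherwise we could replace the subtree at the upper occurrence by the subtree at the lower one without losing a marked node. The bound follows. ∎

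A *piece of type $(A,B)$* is a plan with root symbol $A$ and one designated leaf with symbol $B$. A *sketch* is defined in the same way, except that it may also use unary *gaps* $A'\rightsquigarrow B'$ between arbitrary symbols. A gap is *filled* by inserting a piece of type $(A',B')$, whose root and designated leaf are identified with the two ends of the gap. Filling all gaps of a sketch gives a piece of the same type.

**Lemma 4.** Let $b\ge2$ be an integer. Every piece with $t\ge1$ internal nodes is obtained by filling a sketch of at most $8b+13$ nodes with pieces that each have fewer than $t/b$ internal nodes.

*Proof.* Consider the tree of internal nodes. As long as at least $t/b$ nodes remain, mark a lowest node whose remaining subtree has at least $t/b$ nodes, and remove that subtree. This marks at most $b$ nodes. Every connected set of unmarked internal nodes then has fewer than $t/b$ members.

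In the original piece, also mark the root and the designated leaf, and close under lowest common ancestors. At most $2b+3$ nodes are marked.

Let $w$ be a child of a marked internal node. If the subtree at $w$ contains a marked node, it contains a unique highest one, $w'$. In that case, take the subtree at $w$ without the proper descendants of $w'$, and designate $w'$. Otherwise take the whole subtree and designate any leaf. The internal nodes of the resulting piece are unmarked and connected, so there are fewer than $t/b$ of them.

Replacing each of these pieces by a gap leaves a sketch with at most $1+4(2b+3)$ nodes. ∎

### B. Recursive Greedy Synthesis

In the following procedure, $X$ is a set of states that are already covered.

**Algorithm 1.** $\mathrm{Greedy}(A,B,X,d)$

1. If $d=0$, return the one-node piece if $A=B$, and fail otherwise.
2. For each sketch of type $(A,B)$ with at most $8b+13$ nodes, do the following.
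   - Let $X_0$ be the union of $X$ and the states that label the sketch.
   - Fill its gaps $A_i\rightsquigarrow B_i$ in order by $G_i=\mathrm{Greedy}(A_i,B_i,X_{i-1},d-1)$, setting $X_i=X_{i-1}\cup st(G_i)$.
   - Discard the sketch if one of these calls fails.
3. Return a completed piece $G$ that maximizes $|st(G)\setminus X|$. Fail if there is none.

**Lemma 5.** Let $O$ be a piece of type $(A,B)$ with fewer than $b^d$ internal nodes. Then $\mathrm{Greedy}(A,B,X,d)$ returns a piece $G$ such that
$$|st(O)\setminus X|\le(d+1)\,|st(G)\setminus X|.$$

*Proof.* We use induction on $d$. If $O$ has no internal node, it is itself a candidate. This covers $d=0$.

Otherwise, take the sketch of Lemma 4, with pieces $O_1,\ldots,O_r$. By induction, all calls for this sketch succeed, and
$$|st(O_i)\setminus X_r|\le|st(O_i)\setminus X_{i-1}|\le d\,|X_i\setminus X_{i-1}|.$$
The states of the sketch belong to $X_r$. Therefore
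$$|st(O)\setminus X|\le|X_r\setminus X|+\sum_{i=1}^r|st(O_i)\setminus X_r|\le(d+1)|X_r\setminus X|.$$
The returned piece covers at least $|X_r\setminus X|$ states outside $X$. ∎

**Theorem 2.** For arbitrary laws and parity objectives, permissive optimal synthesis has a deterministic algorithm with ratio $O(\log n/\log\log n)$ and running time $n^{O(\log^2n)}$.

*Proof.* Put $b=\max(2,\lceil\log_2n\rceil)$ and $d=\lfloor\log_bt_0\rfloor+1$. Since $t_0$ is polynomial in $n$, we have $d=O(\log n/\log\log n)$.

Run $\mathrm{Greedy}(s^I,B,\emptyset,d)$ for every symbol $B$ and keep the best plan. By Lemmas 3 and 5, it contains at least $OPT(D)/(d+1)$ states and yields an optimal supervisor that reaches them.

Each call examines $n^{O(b)}$ sketches and makes $O(b)$ recursive calls for each. The total time is $n^{O(bd)}$. ∎

**Remark 2.** A table is exponential in $|E_c(s)|$, whereas [1] inspects only directed patterns. For arbitrary laws, reading the table cannot be avoided. Let two uncontrollable events lead to success and failure, and let all controllable events lead to states of value $1/2$. Under the uniform law, all patterns are optimal. Shifting mass toward success in any single $p_\xi$ makes $\xi$ the only optimal pattern.

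## VI. Lower Bound for Every Non-Nestable Law

Fix a non-nestable law $\pi$ with rational probabilities. Constants in this section may depend on $\pi$. Our plants use only $\pi$ and the trivial law. They are acyclic except for two absorbing states, $ok$ and $bad$. The objective is $\mathbf G\neg bad$, so each plant serves as its own product.

We use two published results.

**Fact 1 ([21]).** Consider 3CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. For some $\varepsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\varepsilon_0$ fraction of the clauses. We call the latter formulas *far*.

**Fact 2 ([22], [23]).** For $\lambda\in(0,1)$, there is a degree $2\le\Delta\le(2/\lambda)^{O(1)}$ with the following property. For every $M$, a $\Delta$-regular multigraph on $M$ vertices, with all nontrivial normalized eigenvalues at most $\lambda$ in absolute value, is constructible in time polynomial in $M$ and $1/\lambda$. Such a graph is a power of a constant-degree expander with added loops.

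Write $\Gamma(z,y)$ for the $y$-th neighbor of a vertex $z$. Let $z,y,y'$ be uniform and independent. Then $\Gamma(z,y)$ is uniform, and any vertex sets $R,R'$ of density $u$ satisfy
$$\Pr[\Gamma(z,y)\in R,\ \Gamma(z,y')\in R']\ge u^2-\lambda^2u.\tag{2}$$
Indeed, the left side is $\langle A1_R,A1_{R'}\rangle$, where $A$ is the normalized adjacency operator and the inner product uses the uniform measure. The centered indicators have squared norm at most $u$.

### A. Switches

By Lemma 2, there is a vector $v$ whose maximizers have a union that is not a maximizer. We may take $v$ rational, because every face of a rational polytope is exposed by a rational vector. After a positive affine change, the maximum of $v\cdot p_\xi$ is $1/2$ and all entries of $v$ lie in $(1/4,3/4)$.

Within the union of the maximizers, choose a minimal set $J=\{a_1,\ldots,a_k\}$ that is contained in no maximizer. Then $k\ge2$. For each $j$, some maximizer meets $J$ in exactly $J\setminus\{a_j\}$.

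We build plants from three kinds of states.

- A *switch* has the law $\pi$ and $k$ children. The event $a_j$ leads to the $j$-th child, to $ok$, and to $bad$ with probabilities $1/2$, $v(a_j)-1/4$, and $3/4-v(a_j)$. Any other event $e$ leads to $ok$ with probability $v(e)$ and to $bad$ otherwise.
- A *fork* has the trivial law and moves uniformly to one of its children.
- A *target* has the trivial law and moves to $ok$ or $bad$ with equal probabilities.

The children of switches and forks are again of these three kinds. The switches and forks will form a tree, while targets may have several parents. A *selection* chooses a proper subset of the children of each switch. A tree node is *open* if the path to it uses only selected children at switches.

**Lemma 6.** For every optimal supervisor, the reachable tree nodes are the open nodes of some selection. Every selection that omits exactly one child of each switch is realized by a memoryless optimal supervisor.

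*Proof.* Backward induction shows that all switches, forks, and targets have value $1/2$, and that $q_s=v$ at each switch. Thus the conserving patterns at a switch are the $v$-maximizers. Each switch is reached by a unique path. The claims follow from Lemma 1 and the choice of $J$. ∎

For $k\ge3$, a switch does not force an exclusive choice between two children, since the supervisor can omit a third. The next construction handles this difficulty.

### B. Blocks

Take a formula as in Fact 1 with $m$ clauses. A *block* is a fork with one child for each clause $C$. That child is the root of a complete $k$-ary tree with three levels of switches. The children of the lowest switches are the *exits*. They are indexed by pairs $(C,w)$ with $w\in\{1,\ldots,k\}^3$.

We associate a six-element set $A_{C,w}$ with each exit.

- Order the five clauses of each variable $x$ cyclically, and let $C_x^+$ be the clause that follows $C$. Create an element $(x,C,i)$ for each occurrence of $x$ in a clause $C$ and each $i\in\{0,1\}$.
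- For each $C$, fix a surjection from $\{1,2\}^3$ onto the seven satisfying assignments of $C$. If $w\in\{1,2\}^3$ represents the assignment $\alpha$, call $(C,w)$ an *assignment exit* and put
$$A_{C,w}=\{(x,C,\alpha(x)),\ (x,C_x^+,1-\alpha(x))\mid x\text{ occurs in }C\}.$$
- For $w\notin\{1,2\}^3$, let $\bar w$ be obtained by replacing every 2 by 1. Create one *private set* of six new elements for each pair $(C,\bar w)$, and let $A_{C,w}$ be that set.

Each clause has $(k-1)^3-1$ private sets. Hence the set $\Omega$ of all elements has size $6m(k-1)^3$. Each element belongs to the sets of at most 16 exits. Given a selection in the block, let $d(\omega)$ be the number of open exits whose sets contain $\omega$.

**Lemma 7.** Put $c=\varepsilon_0/(30(k-1)^3)$, and let $\omega$ be uniform in $\Omega$.

1. Every selection satisfies $\mathbb E[d(\omega)]\le1$.
2. If the formula is satisfiable, some selection that omits exactly one child of each switch has $d(\omega)\ge1$ for all $\omega$.
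3. If the formula is far, every selection satisfies $\Pr[d(\omega)\ge1]\le1-c$.

*Proof.* Each clause has at most $(k-1)^3$ open exits, which gives 1).

For 2), let $w^C\in\{1,2\}^3$ represent the restriction of a satisfying assignment to $C$. At every switch on level $i$ of the tree of $C$, omit child $3-w^C_i$. This opens $(C,w^C)$ and one exit for each private set. For each occurrence of $x$ in $C$, the clause $C$ covers one of $(x,C,0)$ and $(x,C,1)$. Its predecessor in the cyclic order of $x$ covers the other.

For 3), suppose that $t$ elements are uncovered. Call a clause *overloaded* if it has at least two open assignment exits. Such a clause has at most $(k-1)^3-2$ other open exits, so six of its private elements are uncovered. Call a variable $x$ *spoiled* if it occurs in an overloaded clause or if some element $(x,C,i)$ is uncovered. There are at most $t$ spoiled variables.

Let $x$ be unspoiled and let $C$ contain $x$. Both $(x,C,0)$ and $(x,C,1)$ are covered, while $C$ and its predecessor each cover at most one of them. So each of these two clauses has exactly one open assignment exit, and their assignments agree on $x$. Thus all five clauses of $x$ agree on its value.

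Give each unspoiled variable this value. Every clause without a spoiled variable is then satisfied. Therefore $5t\ge\varepsilon_0m$, that is, $t\ge c|\Omega|$. ∎

### C. Amplification

Fix an integer $H\ge2$, and use Fact 2 with $\lambda^2=1/(2H)$.

Let $T_0$ be a single node, called a *terminal*. Let $T_h$ be a block with a copy of $T_{h-1}$ rooted at each exit. We define sets $Z_h$ and *attach* their members to terminals of $T_h$.

The set $Z_0$ has one member, attached to the only terminal. For $h\ge1$, place an expander on $Z_{h-1}$ and put
$$Z_h=\Omega\times Z_{h-1}\times\{1,\ldots,\Delta\}^{16}.$$
Consider a member $(\omega,z,y_1,\ldots,y_{16})$. Let $j_1,\ldots,j_r$ be the exits of the top block whose sets contain $\omega$, in a fixed order. In the copy of $T_{h-1}$ at $j_i$, attach this member to the terminals to which $\Gamma(z,y_i)$ is attached. By induction, every terminal has at least one attached member.

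A selection in $T_h$ *covers* the members of $Z_h$ that are attached to an open terminal. Let $u_h$ be the largest fraction of $Z_h$ covered by a selection.

**Lemma 8.** If the formula is satisfiable, all of $Z_H$ is covered by a selection that omits exactly one child of each switch. If the formula is far, then $u_H\le2/(cH)$.

*Proof.* For a satisfiable formula, use the selection of Lemma 7 in every block and apply induction on $h$.

Now let the formula be far. Fix a selection in $T_h$, and write $u=u_{h-1}$. The selection in the copy at an open exit $j$ covers a set $R_j\subseteq Z_{h-1}$ of density at most $u$. For an upper bound, enlarge every $R_j$ to density exactly $u$.

Draw a uniform member of $Z_h$ and condition on its component $\omega$. It can be covered only if one of the $d=d(\omega)$ events
$$\Gamma(z,y_i)\in R_{j_i}\qquad(j_i\text{ open})$$
occurs. Each has probability $u$. The union bound and Lemma 7 give $u_h\le u_{h-1}$.

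For any events $E_1,\ldots,E_d$ with $d\ge1$, we have
$$\Pr\Big[\bigcup_iE_i\Big]\le\sum_i\Pr[E_i]-\sum_{i\ge2}\Pr[E_1\cap E_i].$$
Suppose that $u\ge1/H$, and put $\beta=u-\lambda^2\in[u/2,1]$. By (2), the conditional probability of being covered is at most $du-(d-1)u\beta$ when $d\ge1$. It is 0 when $d=0$. Averaging over $\omega$ and using Lemma 7 bounds the covered fraction by
$$u\big((1-\beta)\,\mathbb E[d]+\beta\Pr[d\ge1]\big)\le u(1-c\beta)\le u(1-cu/2).$$
Hence $1/u_h\ge1/u_{h-1}+c/2$ whenever $u_{h-1}\ge1/H$.

If $u_H<1/H$, the claim holds. Otherwise, monotonicity shows that this inequality applies at all $H$ levels, and $1/u_H\ge cH/2$. ∎

**Theorem 3.** Let $\pi$ be any non-nestable rational law. Consider plants that use only $\pi$ and the trivial law, with the objective $\mathbf G\neg bad$.

1. In some such plant, no optimal supervisor has a reachable set that contains those of all optimal supervisors.
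2. Unless P = NP, permissive optimal synthesis has no polynomial-time algorithm with constant ratio.
3. Under ETH, it has no deterministic quasi-polynomial-time algorithm with ratio $o(\log n/\log\log n)$.

These statements also hold when only memoryless supervisors are allowed.

*Proof.* For 1), take one switch whose children are $k$ distinct targets. Each target is reached by some optimal supervisor, and no optimal supervisor reaches them all.

For 2) and 3), turn $T_H$ into a plant $D$. Make each member of $Z_H$ a target, and make each terminal a fork whose children are its attached targets. The plant has size $n\le(mH)^{O(H)}$ and can be constructed within a time bound of that form.

The tree has at most $(2mk^3)^H$ nodes, whereas
$$|Z_H|=(|\Omega|\Delta^{16})^H\ge(8mk^3)^H.$$
So the number of states that are not targets is at most $|Z_H|/H$. Lemmas 6 and 8 give
$$OPT(D)\ge|Z_H|\ \text{ for satisfiable formulas},\qquad OPT(D)\le\frac{3|Z_H|}{cH}\ \text{ for far formulas}.\tag{3}$$
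The first bound is attained by a memoryless supervisor.

The reachable set of a finite-state supervisor is found by graph search. By (3), an algorithm with ratio below $cH/3$ therefore distinguishes the two cases of Fact 1. Taking $H$ to be a large constant proves 2).

For 3), suppose that an algorithm has ratio $o(\log n/\log\log n)$ and running time $2^{O((\log n)^a)}$, where $a\ge1$. Fix $\delta\in(0,1)$ and put $H=\lceil m^\delta\rceil$. Then $H\le\log_2n=O(H\log m)$, and so
$$\frac{\log n}{\log\log n}=O(H/\delta).$$
For large $m$, the ratio is thus below $cH/3$, and the two cases are distinguished in time $2^{O((m^\delta\log m)^a)}$.

The reduction behind Fact 1 turns a 3SAT instance of length $\ell$ into a formula with $m=\ell^{O(1)}$ clauses. For sufficiently small $\delta$, the total time is $2^{O(\sqrt\ell)}$, which contradicts ETH. ∎

Theorems 1–3 combine into the following classification.

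**Corollary 1 (Dichotomy).** Let $\Pi$ be a set of rational laws that contains the trivial law. Consider permissive optimal synthesis for products whose laws belong to $\Pi$.

1. If all members of $\Pi$ are nestable, a greatest reachable set always exists among optimal supervisors, and the problem is solvable exactly in polynomial time.
2. Otherwise, such a set need not exist, and the problem is NP-hard to approximate within any constant. The ratio $O(\log n/\log\log n)$ is attainable in deterministic quasi-polynomial time, while under ETH the ratio $o(\log n/\log\log n)$ is not.

For finite $\Pi$, Remark 1 decides in polynomial time which case holds.

## VII. Learning of Optimal Supervisors

Our constructions use only the possible transitions, the conserving patterns, and one optimal memoryless policy. A standard estimation argument recovers these data without a discount factor. Unlike the learning method of [1], it is model-based.

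Assume that the learner knows the states, patterns, and priorities, and can draw independent transitions from any pair $(s,\xi)$. In round $t$, it has $t$ samples for every pair. It computes the value $\hat V_t$ of the empirical MDP $\hat P_t$ and a memoryless policy $\hat\sigma_t$ that is optimal there from every state. It declares $\xi$ conserving at $s$ if
$$\hat V_t(s)-\sum_{s'}\hat P_t(s'\mid s,\xi)\hat V_t(s')\le t^{-1/4}.\tag{4}$$

**Proposition 2.** With probability 1, in all sufficiently late rounds, the observed transitions are exactly the possible ones, (4) identifies exactly the conserving patterns, and $\hat\sigma_t$ is optimal from every state. The supervisors constructed from these data then have the optimality and permissiveness guarantees of Theorem 2 and, under its hypothesis, of Theorem 1.

*Proof.* By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely all empirical errors are $O(\sqrt{\log t/t})$. In particular, the supports are eventually correct.

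Fix a memoryless policy. For fixed supports, its recurrent classes are fixed, and its satisfaction probabilities solve a nonsingular linear system. They are therefore locally Lipschitz in the transition probabilities.

There are finitely many memoryless policies. Hence $\hat\sigma_t$ is eventually optimal, and $\|\hat V_t-V\|_\infty=O(\sqrt{\log t/t})$. The left side of (4) is then $o(t^{-1/4})$ for a conserving pattern and has a positive limit for any other pattern. ∎

## VIII. Examples

The following two plants show how much probability the restrictions in [1] can lose. Both have nestable laws.

*Directed control.* Consider a chain of $r$ states followed by an absorbing safe state. At each chain state, $r^2$ controllable events move forward and one uncontrollable event leads to $bad$. The enabled events are equally likely, and the objective is $\mathbf G\neg bad$. No chain state is winning, so the supervisor of [1] is directed there and succeeds with probability $2^{-r}$. The supervisor $SV^*$ enables all events and succeeds with probability
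$$(1+r^{-2})^{-r}\ge1-1/r.$$

*Bounded synthesis.* Let a proposition $a$ hold independently with probability $1/2$ at each step, and take $\varphi=\mathbf{GF}a$. A finite safety automaton whose accepted words all satisfy $\varphi$ must reject after a sufficiently long stretch without $a$. Such a stretch occurs almost surely. Thus the bounded objective has value 0 for every bound $K$. On the product with a Büchi automaton for $\varphi$, Theorem 1 applies with value 1.

## IX. Conclusion

We classified permissive optimal synthesis by the occurrence laws of the plant. Nestable laws give a greatest reachable set in time polynomial in the explicit product, and a greatest optimal supervisor for deterministic Büchi specifications. Under ETH, admitting any other rational law makes $\log n/\log\log n$ the optimal order of approximation in quasi-polynomial time. The best ratio in polynomial time remains open. So does the best ratio for memoryless supervisors, since the algorithm of Theorem 2 uses memory.
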